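# A safeguarded ARC$_q$ with $\mathcal O(\epsilon^{-3/2})$ complexity for $\mathcal C^1$ functions made of finitely many smooth pieces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dussault's cubic regularization method ARC$_q$ reaches $\|\nabla f(x)\|\le\epsilon$ in $\mathcal O(\epsilon^{-3/2})$ evaluations when $f$ is bounded below and has a Lipschitz Hessian. We obtain the same order for functions whose Hessian jumps. The objective need only be $\mathcal C^1$, bounded below, and assembled from $m$ functions with Lipschitz Hessians. An evaluation returns the value, the gradient and the Hessian of one essentially active piece; the pieces and their regions are unknown. On this class ARC$_q$ can need $\Omega(\epsilon^{-2})$ iterations. We add a safeguard that restores the bound $\mathcal O(\epsilon^{-3/2})$, with no logarithmic factor and no dependence on the dimension. For every fixed $m$ this order is optimal. The safeguard uses upper bounds on $m$ and on the Lipschitz constant, and a time-sharing version needs neither. The result concerns evaluations only: its constant is $m^{\mathcal O(m)}$, and the safeguard solves nonconvex model problems globally.

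**Keywords:** nonlinear optimization, adaptive cubic regularization, piecewise smooth functions, worst-case complexity

## Introduction

The subject of this paper is the unconstrained, possibly nonconvex problem

$$\min_{x\in\mathbb R^n}f(x),\qquad f\in\mathcal C^1(\mathbb R^n),\qquad f(x)\in\{f_1(x),\dots,f_m(x)\}\ \text{ for all }x, \tag{1}$$

where each *piece* $f_p$ has an $L$-Lipschitz Hessian. Quadratic penalties and augmented Lagrangians for inequality constraints lead to functions of this form, as do Huber and squared hinge losses. We count the evaluations needed to find a point with $\|\nabla f(x)\|\le\epsilon$.

For $m=1$ the answer is known. Cubic regularization needs $\mathcal O(\epsilon^{-3/2})$ evaluations [16, 4], and no method has a better dimension-free order [2]. Dussault [7, Theorem 4.2] obtained this bound for ARC$_q$, which computes its step from the cubic model and judges it against the quadratic one. That analysis needs a cap $\alpha_{\max}$ on the regularization parameter, made explicit in [8, Assumption 2.5]; we keep the cap.

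The Lipschitz hypothesis has been relaxed to Hölder continuity [11, 5] and to gradient-dependent Lipschitz conditions [12, 10]. In all these results the Hessian remains continuous. When it jumps, three lines of work are closest to ours.

- Semismooth Newton methods converge superlinearly near regular solutions [17]. Their global nonconvex guarantee is $\mathcal O(\epsilon^{-2})$ [1], as for cubic regularization with arbitrary bounded Hessian approximations [4].
- Better orders are available for composite functions whose nonsmooth part is given explicitly and can be placed in the model [6].
- Models of several pieces are collected in manifold sampling [14], in the local bundle Newton method of [15], and in the first-order methods for unknown pieces of [19]. We borrow this idea.

If only a Lipschitz gradient is assumed, the order $\epsilon^{-2}$ cannot be improved even with higher derivatives [2]; see [13] for the difficulty of second-order stationarity in that class. For (1) with hidden pieces, we know of no earlier dimension-free bound with an exponent below 2.

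We show that the exponent is $3/2$. Let $\Delta\ge f(x_0)-\inf f$, and let $K$ be the largest difference between the Hessians of two pieces at $x_0$. Given $m$ and $L$, our method uses at most

$$C\,(8m)^{4m+1}\Big(1+\sqrt L\,\Delta\,\epsilon^{-3/2}\Big)+3m\log_2\Big(1+\frac{K}{\sqrt{L\epsilon}}\Big)$$

evaluations (Theorem 4.2). Here $C$ depends only on the parameters of ARC$_q$, with $\alpha_0$ and $\alpha_{\max}$ measured in units of $1/L$. Thus the size of the jumps enters only through an additive logarithm.

Vectors are columns, norms are Euclidean, and $g=\nabla f$. The matrix $H(x)$ is the Hessian of a piece that is essentially active at $x$, as defined in section 1. The quadratic model at $v$ is

$$q_v(u)=f(v)+g(v)^T(u-v)+\tfrac12(u-v)^TH(v)(u-v).$$

An iteration at $x$ with step $d$ is called *regular* if

$$f(x+d)-q_x(x+d)\le\tfrac L6\|d\|^3\quad\text{and}\quad\|g(x+d)-\nabla q_x(x+d)\|\le\tfrac L2\|d\|^2. \tag{2}$$

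The safeguard, Recover, is called only when (2) fails. If $m=1$ this never happens, and Algorithm 1 is exactly ARC$_q$.

> **Algorithm 1: safeguarded ARC$_q$.**
>
> Given: $x=x_0$; $\alpha=\alpha_0$ with $0<\alpha_0\le\alpha_{\max}<\infty$; $\epsilon,m,L$; $0<\gamma_1<\gamma_2\le1<\gamma_3$; $0<\eta_1<\eta_2<1$.
>
> While $\|g(x)\|>\epsilon$:
> 1. Let $d$ be a global minimizer of $q_x(x+d)+\|d\|^3/(3\alpha)$.
> 2. Evaluate at $x+d$, test (2), and set $\rho=\dfrac{f(x)-f(x+d)}{f(x)-q_x(x+d)}$.
> 3. If $\rho\ge\eta_1$, the iteration is *successful*: set $x\leftarrow x+d$.
> 4. If the iteration is regular, replace $\alpha$ by $\gamma_1\alpha$ when $\rho<\eta_1$, by $\gamma_2\alpha$ when $\eta_1\le\rho<\eta_2$, and by $\min\{\gamma_3\alpha,\alpha_{\max}\}$ when $\rho\ge\eta_2$.
> 5. If it is not regular, set $x\leftarrow\mathrm{Recover}(x)$.

Section 1 shows that nearby Hessians differ by a matrix of approximately low rank. Section 2 uses this to build a finite family of convex trust regions, in which any rejected step exposes a new piece. Section 3 defines Recover and proves that it ends after a number of steps that depends only on $m$. Section 4 counts evaluations, and section 5 gives lower bounds.

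## 1. Piecewise smooth functions

The following hypothesis is in force throughout.

**Assumption A.** The function $f\in\mathcal C^1(\mathbb R^n)$ satisfies $f(x_0)-\inf f\le\Delta$ with $0<\Delta<\infty$. There are $f_1,\dots,f_m\in\mathcal C^2(\mathbb R^n)$, with $L$-Lipschitz Hessians for some $L>0$, such that $f(x)\in\{f_1(x),\dots,f_m(x)\}$ for all $x$.

We put $K=\max_{p,p'}\|\nabla^2f_p(x_0)-\nabla^2f_{p'}(x_0)\|$. The algorithm uses neither $K$ nor $\Delta$.

Let $\Omega_p$ be the closure of the interior of $\{f=f_p\}$. Piece $p$ is said to be *essentially active* on $\Omega_p$ [18], and there $f=f_p$ and $g=\nabla f_p$. The closed sets $\{f=f_p\}$ have nowhere dense boundaries. The union of their interiors is therefore dense, and the sets $\Omega_p$ cover $\mathbb R^n$.

An *evaluation* at $x$ returns $f(x)$, $g(x)$ and $H(x)=\nabla^2f_{p(x)}(x)$, where $p(x)$ is some index with $x\in\Omega_{p(x)}$. The index is not revealed. If $p(u)=p(v)$, Taylor's formula and the trapezoidal rule, applied to the common piece, give

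$$\|g(u)-\nabla q_v(u)\|\le\tfrac L2\|u-v\|^2, \tag{3}$$

$$\big|f(u)-f(v)-\tfrac12(g(u)+g(v))^T(u-v)\big|\le\tfrac L{12}\|u-v\|^3. \tag{4}$$

Hadamard's classical jump condition says that the Jacobian of a continuous map changes by a matrix of rank at most one across a smooth interface. We need a version that assumes nothing about the interfaces.

**Lemma 1.1** *If $u$ and $v$ lie in a closed ball of radius $\delta$, then $H(u)-H(v)$ is within distance $4mL\delta$ of a matrix of rank at most $m-1$.*

*Proof.* Let $x$ be the centre of the ball, and let $B'$ be the open ball of radius $2\delta$ about $x$. Join two indices $p,p'$ by an edge if $\nabla^2f_p-\nabla^2f_{p'}$ has rank at most one at some point of $B'$. We claim that $p(u)$ and $p(v)$ are connected. This is clear for $n=1$, so let $n\ge2$.

Suppose that the component $I$ of $p(u)$ does not contain $p(v)$, and set

$$X=\bigcup_{p\in I}\Omega_p,\qquad Y=\bigcup_{p\notin I}\Omega_p,\qquad Z=X\cap Y\cap B'.$$

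The closed sets $X$ and $Y$ cover $B'$, and both have interior points in $B'$. Every point of $Z$ is a zero of some map $\nabla f_p-\nabla f_{p'}$ with $p\in I$ and $p'\notin I$. The Jacobian of this map has rank at least two throughout $B'$. By the implicit function theorem, $Z$ is covered by countably many $\mathcal C^1$ manifolds of dimension $n-2$.

In particular we can choose $o\in(X\cap B')\setminus Z$. Every segment from $o$ to a point of $Y\cap B'$ is connected, and so meets $Z$. Hence

$$Y\cap B'\subseteq\{o+s(z-o):z\in Z,\ s\ge1\}.$$

The right-hand side is covered by countably many $\mathcal C^1$ images of manifolds of dimension $n-1$, so it has measure zero. This is impossible, because $Y\cap B'$ has interior points. The claim follows.

Take a path with at most $m-1$ edges from $p(u)$ to $p(v)$. For each edge $pp'$, the matrix $\nabla^2f_p(x)-\nabla^2f_{p'}(x)$ is within $4L\delta$ of a matrix of rank at most one. Sum along the path. Moving the two end Hessians from $x$ to $u$ and $v$ adds an error of at most $2L\delta$. ∎

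## 2. Preliminary results

The safeguard uses the constants

$$P=(8m)^m,\qquad\omega=\frac{\epsilon}{6P^2},\qquad\tau=P\omega,\qquad\delta=\frac1{P^2}\sqrt{\frac\epsilon L}.$$

Since $L\delta^2=6\omega/P^2$ and $P^2\ge18\cdot3^m$, we have

$$4mL\delta^2\le3^{m+1}L\delta^2\le\omega. \tag{5}$$

A call of Recover$(x)$ works in the closed ball $B$ of radius $\delta$ about its *centre* $x$. It keeps a list $\mathcal L\subset B$ of evaluated points, initially $\{x\}$. We say that $v\in\mathcal L$ *explains* $u\in B$ if

$$\|g(u)-\nabla q_v(u)\|\le\omega.$$

A point is *unexplained* if no member of $\mathcal L$ explains it. Only unexplained points will be added to the list. By (3) and (5), $v$ explains every point of $B$ that has the same piece. The members of $\mathcal L$ therefore have distinct pieces, and

$$|\mathcal L|\le m. \tag{6}$$

### 2.1 Cells

Let $y$ be an interior point of $B$, explained by $v\in\mathcal L$. We build a convex neighbourhood of $y$ on which the gradient of every other stored model stays either close to $\nabla q_v$ or far from it.

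For $v'\in\mathcal L\setminus\{v\}$, consider the affine map $D_{v'}=\nabla q_{v'}-\nabla q_v$. Let $W_{v'}$ be the span of $D_{v'}(x)$ and of $\min\{m-1,n\}$ orthonormal eigenvectors of $H(v')-H(v)$ whose eigenvalues have the largest moduli. Then $\dim W_{v'}\le m$. Let $\mathcal E_{v'}$ consist of an orthonormal basis of $W_{v'}$ and the negatives of its vectors. These choices are made once per call for each ordered pair $(v,v')$.

There are at most $m-1$ numbers $\|D_{v'}(y)\|$. We can therefore choose a *level*

$$b\in\{\omega,\ 8m\,\omega,\ \dots,\ (8m)^{m-1}\omega\}$$

such that none of them lies in $[b,8mb)$. Note that

$$\omega\le b\le\tau/8. \tag{7}$$

Call $v'$ *near* if $\|D_{v'}(y)\|<b$, and *far* otherwise. For far $v'$, let $a_{v'}$ maximize $a^TD_{v'}(y)$ over $a\in\mathcal E_{v'}$. The *cell* is

$$\Gamma=\big\{u\in B:\ \|D_{v'}(u)\|\le b\text{ for all near }v',\quad a_{v'}^TD_{v'}(u)\ge6b\text{ for all far }v'\big\}.$$

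**Lemma 2.1**

1. *The cell $\Gamma$ is compact and convex, and $y$ lies in its interior.*
2. *Every $u\in\Gamma$ with $2b<\|g(u)-\nabla q_v(u)\|<4b$ is unexplained.*
3. *At most $m^2(2m+2)^{m-1}$ different triples $(v,b,\Gamma)$ can arise in one call.*

*Proof.* (1) By Lemma 1.1, all but at most $m-1$ eigenvalues of $H(v')-H(v)$ have modulus at most $4mL\delta$. Since

$$D_{v'}(y)=D_{v'}(x)+(H(v')-H(v))(y-x),$$

the distance from $D_{v'}(y)$ to $W_{v'}$ is at most $4mL\delta^2\le\omega$. For far $v'$ it follows that $W_{v'}\ne\{0\}$ and

$$a_{v'}^TD_{v'}(y)\ge\frac{8mb-\omega}{\sqrt m}\ge7b.$$

Thus all the constraints, which are convex, hold strictly at $y$.

(2) If $v'=v$ or $v'$ is near, then $\|g(u)-\nabla q_{v'}(u)\|>2b-b\ge\omega$. If $v'$ is far, this norm exceeds $6b-4b>\omega$.

(3) By (6), at most $m$ points ever enter the list. There are at most $m$ choices of $v$ and $m$ choices of $b$. Each of the other points is either not yet stored, or near, or far with one of at most $2m$ vectors. These data determine $\Gamma$. ∎

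### 2.2 Locating a new piece

Write $q=q_v$. A trial point $z\in\Gamma\setminus\{y\}$ is *accepted* if

$$\|g(z)-\nabla q(z)\|\le4b\quad\text{and}\quad f(z)-f(y)\le q(z)-q(y)+4b\|z-y\|. \tag{8}$$

Otherwise we search the segment $[y,z]$ for an unexplained point. Plain bisection would find one, but could cost a logarithm each time. Our search first consults the points returned by earlier searches.

With $d=z-y$, so that $\|d\|\le2\delta$, define for $t\in[0,1]$

$$u(t)=y+td,\qquad\psi(t)=f(u(t))-q(u(t)),$$

$$e(t)=\|g(u(t))-\nabla q(u(t))\|,\qquad\sigma(t)=\|(H(u(t))-H(v))d\|.$$

Let $w_1,w_2,\dots$ be the outputs of all earlier searches in the whole run of Algorithm 1, the most recent first. For each of them put $R_k=\|w_k-x\|+\delta$ and

$$I_k=\big\{t\in[0,1]:\ \|\nabla q_{w_k}(u(t))-\nabla q(u(t))\|\le4b+\tfrac L2R_k^2\big\}.$$

This is a closed, possibly empty interval, and it is computed from stored data.

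> **Algorithm 2: Search.**
>
> Start with the *bracket* $[t_-,t_+]=[0,1]$ and the *window* $(e_-,e_+)=(2b,4b)$.
>
> For stages $k=1,2,\dots$:
> 1. If $w_k$ exists, take each endpoint of $I_k$ in turn, and probe it if it lies in the interior of the current bracket.
> 2. Probe the midpoint of the current bracket.
>
> To *probe* $t$, evaluate at $u(t)$ and do the following.
>
> (a) If $e_-<e(t)<e_+$ and $\sigma(t)(t_+-t_-)\ge L\delta^2$, return $u(t)$.
>
> (b) If $e_-<e(t)<e_+$ and (a) did not apply, shrink the window. Keep its lower third if $e(t)\ge(e_-+e_+)/2$, and its upper third otherwise.
>
> (c) If $e(t)\ge e_+$ or $\psi(t)-\psi(t_-)\ge e_+(t-t_-)\|d\|$, set $t_+\leftarrow t$. Otherwise set $t_-\leftarrow t$.

**Lemma 2.2** *If (8) fails, Search stops after finitely many probes and returns an unexplained point of $\Gamma$.*

*Proof.* The search maintains the invariant

$$e(t_-)\le e_-\quad\text{and}\quad\Big[\,e(t_+)\ge e_+\ \text{ or }\ \psi(t_+)-\psi(t_-)\ge e_+(t_+-t_-)\|d\|\,\Big]. \tag{9}$$

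It holds initially, because $e(0)\le\omega$ and (8) fails. Shrinking the window preserves it. When (c) is reached, $e(t)$ lies outside the current window. The first case of (c) plainly preserves (9). In the second case $e(t)\le e_-$, and the inequality on $\psi$, if it held on $[t_-,t_+]$, passes to $[t,t_+]$ by subtraction.

We next bound the number of shrinkings. Each of the first $m$ acts on a window of width at least $6b\,3^{-m}$. It therefore leaves the value $e(t)$ that caused it at distance at least $b\,3^{-m}$ from the new window.

Let $t'$ be a later probe with $p(u(t'))=p(u(t))$. It lies in the bracket that was current when $t$ was probed, and (a) did not apply at $t$. By (3) and (5),

$$|e(t')-e(t)|\le\sigma(t)|t'-t|+\tfrac L2\|d\|^2<3L\delta^2\le b\,3^{-m}.$$

So $e(t')$ lies outside the window. The first $m$ shrinkings are thus caused by distinct pieces, and there can be no further one. The width of the window stays at least $2b\,3^{-m}$.

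Since $|\psi'(t)|\le e(t)\|d\|$, invariant (9) and the mean value theorem show that the bracket contains a point where $e\le e_-$ and a point where $e\ge e_+$. The function $e$ is uniformly continuous, so the length of the bracket stays bounded away from zero. Each completed stage at least halves this length, so the search stops. Its output is unexplained by Lemma 2.1(2). ∎

## 3. Global convergence

Recover minimizes a stored model over a cell, with the penalty $\theta\|z-y\|$ of Ekeland's variational principle [9]. The weight $\theta$ increases slightly at every pass. This will prevent the method from ending two accepted steps in the same cell and the same piece, however small the cell is.

> **Algorithm 3: Recover$(x)$.**
>
> Set $y=x$ and $\mathcal L=\{x\}$. For $j=1,2,\dots$:
> 1. If $\|g(y)\|\le\epsilon$ or $\|y-x\|=\delta$, return $y$.
> 2. If $y$ is unexplained, add it to $\mathcal L$. Choose $v\in\mathcal L$ that explains $y$, and build $b$ and $\Gamma$.
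> 3. With $\theta_j=\epsilon/4+3j\tau$, let $z$ be a global minimizer of $q_v(z)+\theta_j\|z-y\|$ over $\Gamma$. Evaluate at $z$.
> 4. If (8) holds, set $y\leftarrow z$. Otherwise run Search and add its output to $\mathcal L$.

A *pass* is one execution of steps 2–4.

**Theorem 3.1** *Under Assumption A, Recover$(x)$ makes fewer than $P$ passes and at most $m-1$ searches. It returns a point $y$ with $\|y-x\|\le\delta$ and $f(y)\le f(x)$, such that*

$$\|g(y)\|\le\epsilon\qquad\text{or}\qquad f(y)\le f(x)-\epsilon\delta/4.$$

*Proof.* Consider a pass $j\le P$, and write $q=q_v$. We have

$$\theta_j\le\epsilon/4+3P^2\omega=3\epsilon/4<\epsilon-\omega<\|\nabla q(y)\|.$$

Since $y$ is interior to $\Gamma$, it does not solve the problem in step 3. Hence $z\ne y$. The optimality of $z$ and the triangle inequality give

$$q(z)\le q(y)-\theta_j\|z-y\|,\qquad q(u)\ge q(z)-\theta_j\|u-z\|\quad(u\in\Gamma). \tag{10}$$

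If $z$ is accepted, then (7), (8) and (10) yield

$$f(z)\le f(y)-(\theta_j-\tau)\|z-y\|. \tag{11}$$

Suppose that two accepted passes $j<j'\le P$ have the same triple $(v,b,\Gamma)$, and that their points $z,z'$ satisfy $p(z)=p(z')$. At both points $\|g-\nabla q\|\le4b\le\tau$. The trapezoidal rule is exact for $q$, and $\frac L{12}\|z'-z\|^2\le\omega$. Therefore (4) and (10) give

$$f(z')-f(z)\ge q(z')-q(z)-(\tau+\omega)\|z'-z\|\ge-(\theta_j+\tau+\omega)\|z'-z\|. \tag{12}$$

Let $\lambda$ be the total length of the accepted steps in passes $j+1,\dots,j'$. Then $\lambda>0$ and $\lambda\ge\|z'-z\|$. Summing (11) over these steps, we get

$$f(z')-f(z)\le-(\theta_{j+1}-\tau)\lambda=-(\theta_j+2\tau)\lambda.$$

This contradicts (12), because $\omega<\tau$.

By Lemma 2.1(3), at most $m^3(2m+2)^{m-1}$ of the first $P$ passes are therefore accepted. By Lemma 2.2 and (6), at most $m-1$ are rejected. Using $m^2\le2^{m+1}$,

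$$m^3(2m+2)^{m-1}+m-1<2m^3(4m)^{m-1}\le(8m)^m=P.$$

So there are fewer than $P$ passes.

Finally, $\theta_j-\tau\ge\epsilon/4$, so summing (11) gives $f(y)\le f(x)-\frac\epsilon4\|y-x\|$. The stopping test in step 1 yields the stated alternative. ∎

From now on we write

$$T=1+\sqrt L\,\Delta\,\epsilon^{-3/2}.$$

The letter $C$ denotes constants that depend only on $\gamma_1,\gamma_3,\eta_1,\eta_2$, $L\alpha_0$ and $L\alpha_{\max}$. Let $\ell$ be the sum of the lengths of all the displacements of $x$ in steps 3 and 5 of Algorithm 1.

**Corollary 3.2** *Under Assumption A, Algorithm 1 stops after at most $CT$ regular and $4P^2T$ irregular iterations. Moreover, $\ell/\delta\le CP^4T$.*

*Proof.* The value of $f$ never increases. By Theorem 3.1, an irregular iteration that does not end the run decreases it by at least $\epsilon\delta/4$. There are thus at most $1+4\Delta/(\epsilon\delta)\le4P^2T$ irregular iterations.

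For regular iterations we follow [7]. By [3, Theorem 3.1], a global minimizer of the cubic model satisfies

$$\nabla q_x(x+d)=-\frac{\|d\|}\alpha d,\qquad H(x)+\frac{\|d\|}\alpha I\succeq0.$$

Hence $f(x)-q_x(x+d)\ge\|d\|^3/(2\alpha)$, and

$$\sum_{\text{successful}}\|d\|^3\le2\alpha_{\max}\Delta/\eta_1. \tag{13}$$

At a regular iteration, (2) gives $1-\rho\le L\alpha/3$. Irregular iterations leave $\alpha$ unchanged. So, throughout the run,

$$\alpha\ge\alpha_{\min}:=\min\{\alpha_0,\ 3\gamma_1(1-\eta_2)/L\}.$$

A regular successful iteration that does not end the run satisfies

$$\epsilon<\|g(x+d)\|\le(L/2+1/\alpha_{\min})\|d\|^2.$$

By (13), the number $N_s$ of regular successful iterations is at most $CT$. The number $N_u$ of regular unsuccessful ones obeys $\alpha_{\min}\le\alpha_0\gamma_3^{N_s}\gamma_1^{N_u}$, so $N_u\le CT$ as well.

For the last claim put $s=\sqrt{\epsilon/L}=P^2\delta$. Summing $\|d\|/s\le1+\|d\|^3/s^3$ over the successful iterations and using (13), we obtain $\sum\|d\|/s\le CP^2T$. Each call of Recover moves $x$ by at most $\delta$. Hence $\ell/\delta\le CP^4T$. ∎

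## 4. Complexity bounds

It remains to count the probes. A single search may be long, but the location of a piece that has been found before can be predicted from its old model. As a result, a logarithm of $K$ is paid only once per piece.

**Lemma 4.1** *If the run contains $N$ searches, their total number of stages is at most*

$$N(m+2+3\log_2P)+\frac{4m\ell}\delta+m\log_2\Big(1+\frac K{L\delta}\Big).$$

*Proof.* Suppose that a search returns $u=u(t^*)$ during stage $S$. Let $J$ be the bracket at that moment, and let $\sigma=\sigma(t^*)$. The point $t^*$ is interior to $J$ and to all earlier brackets. The stopping test gives

$$\sigma|J|\ge L\delta^2. \tag{14}$$

*Case 1: no earlier output has the piece $p(u)$.* This happens at most $m$ times. Both $u$ and $v$ lie within $\ell+\delta$ of $x_0$, so

$$\sigma\le2\delta\big(K+2L(\ell+\delta)\big).$$

Since $|J|\le2^{1-S}$, inequality (14) gives $2^{S-1}\le4(1+K/(L\delta))(1+\ell/\delta)$. Hence

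$$S\le3+\log_2\Big(1+\frac K{L\delta}\Big)+\frac{2\ell}\delta. \tag{15}$$

*Case 2: some earlier output has the piece $p(u)$.* Let $w_k$ be the most recent one. We show that

$$S\le k+3\log_2P+2\log_2(R_k/\delta). \tag{16}$$

Since $R_k\ge\delta$, we may assume $S>k$. We have $\|u-w_k\|\le R_k$ and $e(t^*)<4b$, so (3) shows that $t^*\in I_k$.

After step 1 of stage $k$, the interior of the bracket contains $t^*$ but no endpoint of $I_k$. The bracket is therefore contained in $I_k$. The midpoint probes of stages $k,\dots,S-1$ then give

$$|J|\le2^{k-S}|I_k|. \tag{17}$$

The affine function of $t$ that defines $I_k$ has slope $(H(w_k)-H(v))d$, and its norm is at most $4b+\frac L2R_k^2$ at both endpoints of $I_k$. Thus

$$\|(H(w_k)-H(v))d\|\,|I_k|\le8b+LR_k^2.$$

Since $u$ and $w_k$ have the same piece, $\|(H(u)-H(w_k))d\|\le2LR_k\delta\le2LR_k^2$. With $|I_k|\le1$ and (7), we obtain $\sigma|I_k|\le\tau+3LR_k^2$. Now (14) and (17) yield

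$$2^{S-k}\le\frac{\tau+3LR_k^2}{L\delta^2}=\frac{P^3}6+3\Big(\frac{R_k}\delta\Big)^2\le P^3\Big(\frac{R_k}\delta\Big)^2,$$

which is (16).

Let $x$ be the centre of the current call, and $x'$ the centre of the call that produced $w_k$. Then $R_k\le2\delta+\|x-x'\|$, and (16) implies

$$S\le k+2+3\log_2P+2\|x-x'\|/\delta. \tag{18}$$

*Summation.* Fix a piece, and list in order the searches whose outputs have this piece. The numbers $k$ in (18) are the gaps between their positions among all searches, so they sum to at most $N$. The distances $\|x-x'\|$ are spanned by non-overlapping portions of the run, so they sum to at most $\ell$. Summing (18) over the $m$ pieces, and adding at most $m$ instances of (15), proves the lemma. ∎

**Theorem 4.2 (Complexity of the safeguarded ARC$_q$)** *Let Assumption A hold, with evaluations as defined in section 1. For every $\epsilon>0$, Algorithm 1, run with the values $m$ and $L$, finds a point with $\|\nabla f(x)\|\le\epsilon$ after at most*

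$$C\,(8m)^{4m+1}\Big(1+\sqrt L\,\Delta\,\epsilon^{-3/2}\Big)+3m\log_2\Big(1+\frac K{\sqrt{L\epsilon}}\Big) \tag{19}$$

*evaluations. The constant $C$ depends only on $\gamma_1,\gamma_3,\eta_1,\eta_2$, $L\alpha_0$ and $L\alpha_{\max}$.*

*Proof.* Outside the searches there is one evaluation at $x_0$, one per iteration and one per pass. By Theorem 3.1 and Corollary 3.2, these number at most $CP^3T$.

The same two results give $N\le4mP^2T$ and $\ell/\delta\le CP^4T$. Each stage uses at most three evaluations. Moreover,

$$\log_2\Big(1+\frac K{L\delta}\Big)\le2\log_2P+\log_2\Big(1+\frac K{\sqrt{L\epsilon}}\Big).$$

By Lemma 4.1, the searches use at most $CmP^4T+3m\log_2(1+K/\sqrt{L\epsilon})$ evaluations. Since $mP^4\le(8m)^{4m+1}$, the bound follows. ∎

For $m=1$ we have $K=0$, and Theorem 4.2 reduces to the $\mathcal O(\epsilon^{-3/2})$ bound of [7]. ARC$_q$ needs no knowledge of the problem constants. A standard time-sharing argument removes that need here too.

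**Corollary 4.3** *There is a deterministic algorithm, given only $x_0$, $\epsilon$ and access to evaluations, with the following property. For every $f$ satisfying Assumption A, it finds a point with $\|\nabla f(x)\|\le\epsilon$ in $\mathcal O(\epsilon^{-3/2})$ evaluations as $\epsilon\to0$. The implied constant depends only on $m,L,\Delta$ and $K$.*

*Proof.* Fix the parameters $\gamma_i,\eta_i$ and take $\alpha_0=\alpha_{\max}=1$. For $j=1,2,\dots$, run a separate copy of Algorithm 1 with $j$ in place of both $m$ and $L$. Copy $j$ makes one evaluation at each time that is an odd multiple of $2^{j-1}$. Suspend any copy that meets an instruction it cannot carry out. Stop as soon as some evaluation shows $\|g\|\le\epsilon$.

For $j=\lceil\max\{m,L\}\rceil$, Assumption A holds with $j$ pieces, some of them repeated, and with Lipschitz constant $j$. Theorem 4.2 applies to this copy, and the total cost is at most $2^j$ times its cost. ∎

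**Corollary 4.4** *Let Assumption A hold with pieces that are polynomials of degree at most two, not necessarily convex. Suppose that $m$ and $\Delta$ are known. Then*

$$C(8m)^{4m+1}+3m\log_2(1+K\Delta/\epsilon^2)$$

*evaluations suffice, in any dimension.*

*Proof.* Every $L>0$ is valid. Apply Theorem 4.2 with $L=\epsilon^3/\Delta^2$ and $\alpha_0=\alpha_{\max}=1/L$. ∎

## 5. Lower bounds

### 5.1 ARC$_q$ without the safeguard

A single Huber term is enough to destroy the bound of [7]. We take $\gamma_2=1$, as in the implementations of [7, 8].

**Proposition 5.1** *Fix the parameters of ARC$_q$, with $\gamma_2=1$. For every sufficiently small $\epsilon$ there are $f$ and $x_0$ satisfying Assumption A, with $n=2$, $m=3$, $L=K=1$ and $\Delta$ independent of $\epsilon$, on which ARC$_q$ needs $\Omega(\epsilon^{-2})$ iterations to reach $\|\nabla f(x)\|\le\epsilon$.*

*Proof.* Taking $c^2$ slightly above $\eta_1/(1-\eta_1)$, choose $c>0$ with

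$$\frac{c^2-1+\sqrt{\gamma_1}}{1+c^2}<\eta_1<\frac{c^2}{1+c^2}<\eta_2. \tag{20}$$

Let $h(s)=s^2/2$ for $|s|\le\epsilon$ and $h(s)=\epsilon|s|-\epsilon^2/2$ otherwise. Put

$$f(\xi,\zeta)=h(\xi)-c\epsilon\zeta+\tfrac16\max\{0,\zeta-1/\epsilon\}^3.$$

This function is $\mathcal C^1$ and has three pieces, with $L=K=1$. Its infimum is $-c-\mathcal O(\epsilon^{3/2})$.

At a point $(\pm w,\zeta)$ with $w>\epsilon$ and $\zeta\le1/\epsilon$, the Hessian vanishes and the gradient is $\epsilon(\pm1,-c)$, whose norm exceeds $\epsilon$. The cubic step is $t(\mp1,c)$, where $t=\sqrt{\alpha\epsilon}\,(1+c^2)^{-1/4}$. If $t\ge2w$, then

$$\rho\le\frac{c^2-1+2w/t}{1+c^2}, \tag{21}$$

with equality when $\zeta+ct\le1/\epsilon$.

Let $t_i$ be the value of $t$ for $\alpha=\gamma_1^i\alpha_0$. For small $\epsilon$ there is a largest $i\ge0$ with $t_i>2\epsilon$. Set $w=t_i/2$, so that $\epsilon<w\le\epsilon/\sqrt{\gamma_1}$, and start at $x_0=(w,0)$. Then $f(x_0)-\inf f$ is bounded independently of $\epsilon$.

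The first $i$ iterations have $2w/t\le\sqrt{\gamma_1}$, and are unsuccessful by (20) and (21). After that $t=2w$ and $\rho=c^2/(1+c^2)$, as long as the trial point has $\zeta\le1/\epsilon$. Each such iteration leaves $\alpha$ unchanged, reverses the sign of $\xi$, and increases $\zeta$ by $2cw$. There are at least $\lfloor\sqrt{\gamma_1}/(2c\epsilon^2)\rfloor$ of them. ∎

### 5.2 Arbitrary deterministic algorithms

Carmon, Duchi, Hinder and Sidford [2] prove that there is a numerical constant $c>0$ with the following property. For all $L,\Delta,\epsilon>0$ and every deterministic algorithm, even one that sees derivatives of all orders, some function with $L$-Lipschitz Hessian and $f(x_0)-\inf f\le\Delta$ forces at least $c\sqrt L\,\Delta\,\epsilon^{-3/2}$ evaluations. The dimension of this function is allowed to be large.

This accounts for the first term of (19), up to the factor depending on $m$. The second term is needed as well.

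**Proposition 5.2** *Let $K,\Delta,\epsilon>0$. For every deterministic algorithm there is a function satisfying Assumption A with $n=1$, $x_0=0$, four quadratic pieces and these values of $K$ and $\Delta$, on which the algorithm needs at least $\frac12\log_2(K\Delta/\epsilon^2)-7$ evaluations to output a point with $|f'|\le\epsilon$.*

*Proof.* Put $k=K/2$. We may assume $k\Delta\ge4\epsilon^2$, since otherwise the bound is negative. For $0\le a\le\Delta/(4\epsilon)$, define a $\mathcal C^1$ function $F_a$ as follows. It equals $-2\epsilon s$ for $s\le a$. Its derivative then rises with slope $k$ to the value $2\epsilon+\nu$, falls with slope $-k$ to $2\epsilon$, and stays there, where

$$\nu^2=4k\epsilon a+8\epsilon^2.$$

Over this transition the integral of $F_a'-2\epsilon$ is $(\nu^2-8\epsilon^2)/k=4\epsilon a$. Hence $F_a(s)=2\epsilon s$ to the right of the transition, whatever $a$ is. Also

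$$F_a(0)-\inf F_a=2\epsilon a+2\epsilon^2/k\le\Delta.$$

The transition interval contains all points with $|F_a'|\le\epsilon$, and its length is $(4\epsilon+2\nu)/k\le10\sqrt{\Delta/k}$. Letting $a$ run over the multiples of $11\sqrt{\Delta/k}$, we obtain $M\ge\sqrt{k\Delta}/(44\epsilon)$ functions with disjoint closed transition intervals.

An evaluation point lies in at most one of these intervals. The other functions fall into two groups, each of which gives a single answer. An adversary who keeps the larger group retains at least $(M+1)2^{-j}-1$ functions after $j$ evaluations. No output is correct for two of them. So the algorithm needs

$$j\ge\log_2(M+1)-1\ge\tfrac12\log_2(K\Delta/\epsilon^2)-7.$$

∎

If $\sqrt L\,\Delta\,\epsilon^{-3/2}\ge1$, then $K/\sqrt{L\epsilon}\le K\Delta/\epsilon^2$. In that range, take $\alpha_0=\alpha_{\max}=1/L$ in Theorem 4.2 and combine it with the two lower bounds. For every fixed $m\ge4$, the deterministic evaluation complexity, in the worst case over all dimensions and all functions with constants at most $L,\Delta,K$, is then

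$$\Theta\Big(\sqrt L\,\Delta\,\epsilon^{-3/2}+\log\big(1+K\Delta/\epsilon^2\big)\Big),$$

with constants that depend only on $m$.

## Conclusion

The order $\epsilon^{-3/2}$ does not require a continuous Hessian. It holds for every $\mathcal C^1$ function that is bounded below and made of finitely many pieces with Lipschitz Hessians, even when the pieces are hidden. ARC$_q$ alone can fall back to $\epsilon^{-2}$ on such functions, and a safeguard that remembers earlier quadratic models restores the optimal order.

The safeguard is a theoretical construction. It stores the outputs of all its searches, and it globally minimizes a possibly nonconvex model under at most $m$ convex constraints. These operations use no evaluations, and we have not bounded their arithmetic cost. For $m>1$ the guarantee is first-order only. We also do not know whether the factor $m^{\mathcal O(m)}$ can be replaced by a polynomial in $m$.

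## References

[1] A. Alphonse, P. Dvurechensky, I. P. A. Papadopoulos and C. Sirotenko. LeAP-SSN: a semismooth Newton method with global convergence rates. Preprint, 2025.

[2] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

[3] C. Cartis, N. I. M. Gould and Ph. L. Toint. Adaptive cubic regularisation methods for unconstrained optimization. Part I. *Mathematical Programming*, 127:245–295, 2011.

[4] C. Cartis, N. I. M. Gould and Ph. L. Toint. Adaptive cubic regularisation methods for unconstrained optimization. Part II. *Mathematical Programming*, 130:295–319, 2011.

[5] C. Cartis, N. I. M. Gould and Ph. L. Toint. Universal regularization methods: varying the power, the smoothness and the accuracy. *SIAM Journal on Optimization*, 29:595–615, 2019.

[6] C. Cartis, N. I. M. Gould and Ph. L. Toint. Strong evaluation complexity bounds for arbitrary-order optimization of nonconvex nonsmooth composite functions. Preprint, 2020.

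[7] J.-P. Dussault. ARC$_q$: a new Adaptive Regularization by Cubics variant. *Optimization Methods & Software*.

[8] J.-P. Dussault and D. Orban. Scalable adaptive cubic regularization methods. arXiv:2103.16659, 2021.

[9] I. Ekeland. On the variational principle. *Journal of Mathematical Analysis and Applications*, 47:324–353, 1974.

[10] S. Fang, N. Marumo and A. Takeda. Parameter-free cubic-regularized Newton method: sharp complexity and generalized smoothness. arXiv:2607.10741, 2026.

[11] G. N. Grapiglia and Yu. Nesterov. Regularized Newton methods for minimizing functions with Hölder continuous Hessians. *SIAM Journal on Optimization*, 27:478–506, 2017.

[12] S. Gratton, S. Jerad and Ph. L. Toint. A fast Newton method under local Lipschitz smoothness. arXiv:2505.04807, 2025.

[13] J. Guan and A. M.-C. So. On the hardness of deterministic second-order optimization of functions with Lipschitz gradients. arXiv:2607.24120, 2026.

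[14] K. A. Khan, J. Larson and S. M. Wild. Manifold sampling for optimization of nonconvex functions that are piecewise linear compositions of smooth components. *SIAM Journal on Optimization*, 28:3001–3024, 2018.

[15] A. S. Lewis and C. J. S. Wylie. A simple Newton method for local nonsmooth optimization. Preprint, 2019.

[16] Yu. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, 108:177–205, 2006.

[17] L. Qi and J. Sun. A nonsmooth version of Newton's method. *Mathematical Programming*, 58:353–367, 1993.

[18] S. Scholtes. *Introduction to Piecewise Differentiable Equations*. Springer, 2012.

[19] Z. Zhang and S. Sra. Linearly convergent algorithms for nonsmooth problems with unknown smooth pieces. Preprint, 2025.
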